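\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage[colorlinks=true]{hyperref}
\usepackage{mathpazo}
\usepackage[margin=1in]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\Id}{\mathbb{I}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cM}{\mathcal{M}}
\DeclareMathOperator{\Ker}{Ker}
\DeclareMathOperator{\Img}{Im}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\newcommand{\eqdef}{\stackrel{\text{\rm\tiny def}}{=}}
\numberwithin{equation}{section}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Definition}[Theorem]{Definition}
\theoremstyle{definition}
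\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Example}[Theorem]{Example}

\begin{document}

\title{\bf Solution uniqueness of nuclear norm minimization problems: a phase transition for every linear operator}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\small\noindent{\bf Abstract.} We prove that nuclear norm minimization has a sharp phase transition for every linear operator. The operator is not assumed to be random, incoherent, or a restricted isometry. Each operator has a critical rank $r_*$, surrounded by a window of width $O(\sqrt{r_*})$, and this width is optimal. Above the window, a matrix with uniformly random singular vectors is unlikely to be an optimal solution. Below it, the matrix is likely to be the unique solution, to be a sharp one, and to be recovered from noisy data with a constant that is polynomial in the dimensions. We also show that at every rank the sharp solutions are exactly the interior points of the set of unique solutions. Hence unique, strong, and sharp solutions coincide almost surely.

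}

\section{Introduction}

Many problems in statistics, imaging, and quantum tomography ask for a matrix $X_0\in\R^{n_1\times n_2}$ of low rank $r$ when only its image under a linear operator $\Phi:\R^{n_1\times n_2}\to\R^m$ is available. We assume that $n_1\le n_2$. The standard convex approach is the {\em nuclear norm minimization problem}
\begin{equation}\label{NNM}
\min_{X\in\R^{n_1\times n_2}}\quad\|X\|_*\quad\mbox{subject to}\quad\Phi X=\Phi X_0 .
\end{equation}
It recovers the signal when $X_0$ is its unique solution. In practice one also needs the recovery to withstand noise, which is guaranteed when $X_0$ is a {\em sharp} solution \cite{FNT21}.

One line of work studies these properties for a given pair $(\Phi,X_0)$. Solution uniqueness is characterized through the descent cone in \cite{CRPW12} and through the radial cone in \cite{LPB21,FNP24}; see also \cite{HP23}. Fadili, Nghia, and Phan \cite{FNP24} compute the radial cone of the nuclear norm and show that it need not be closed. This explains why unique, strong, and sharp solutions are three different notions for problem \eqref{NNM} \cite{FNP23,FNP24}, whereas they coincide for the $\ell_1$ norm \cite{GHS11,FNT21}. These criteria are valid for every operator. However, they do not tell us how many matrices a given operator recovers, or how often a recovered matrix is unstable.

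A second line of work answers such questions when $\Phi$ is random. For Gaussian operators the probability of recovery jumps from almost zero to almost one across a known curve \cite{ALMT14,DGM13}. This {\em phase transition} has been extended to operators with independent entries \cite{OT18} and to some operators with independent rows \cite{ASH19}. For matrix completion with uniform sampling, the sufficient conditions initiated in \cite{CR09} have recently reached the optimal order \cite{H26,Y26}, and noise bounds are given in \cite{CP10}. All these proofs rely on the distribution of $\Phi$. They do not apply to a sampling pattern or a measuring device that is simply given to us.

The starting point of this paper is that the criterion of \cite[Corollary~4.8]{FNP24} does not involve the singular values of $X_0$. Each operator therefore determines a set of recoverable singular vectors, and we may ask for its size. We keep $\Phi$ fixed and arbitrary and draw the singular vectors of $X_0$ uniformly at random, as is the case for a product of two Gaussian factors. Is there still a phase transition? Is exact recovery stable? For sparse vectors the first question has a negative answer; see Remark~\ref{L1}. For low-rank matrices we show that both answers are positive.

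\paragraph{Contributions} Our main result, Theorem~\ref{Main} together with Corollary~\ref{Below}, states that every linear operator $\Phi$ has a {\em critical rank} $r_*$ with the following two properties, where $c,C>0$ are absolute constants. If $r>r_*$, then
\begin{equation}\label{I1}
\PP\big(X_0\mbox{ is an optimal solution of \eqref{NNM}}\big)\le\exp\Big(-c\,\frac{r-r_*}{\sqrt r}\Big).
\end{equation}
If $1\le r<r_*$, then with probability at least $1-C\exp\big(-c\,(r_*-r)/\sqrt{r_*}\big)$ we have
\begin{equation}\label{I2}
\|X-X_0\|_F\le Cn_1\sqrt{rn_2}\,\Big(\|X\|_*-\|X_0\|_*+2\sqrt{n_1}\,\|\Pi(X-X_0)\|_F\Big)\quad\mbox{for all }X,
\end{equation}
where $\Pi$ is the orthogonal projection onto $\Img\Phi^*$. Inequality \eqref{I2} implies that $X_0$ is a unique and sharp solution and that it is stably recovered. To our knowledge, neither a phase transition nor a stability constant depending only on the dimensions was known without assumptions on the operator. More specifically, we obtain the following results.

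\begin{itemize}
\item We prove in Theorem~\ref{Her} that every property of singular vectors that is inherited by lower ranks has a transition window of width $O(\sqrt{r_*})$. The main tool is an isoperimetric inequality for random reflections, Proposition~\ref{Iso}. Example~\ref{Width} shows that this width is optimal, already for matrix completion. The theorem also covers positive semidefinite recovery and robust principal component analysis.

\item We determine where solution uniqueness and sharp minima differ. By Theorem~\ref{Int}, $X_0$ is a sharp solution if and only if all nearby matrices of the same rank are unique solutions. Consequently, for every operator and every rank, the unique solutions that are not sharp form a null set. The sufficient condition of Cand\`es and Recht \cite{CR09,CR13} is thus almost surely necessary. The closest earlier result is a theorem of Gortler and Thurston \cite{GT14}; see Remark~\ref{GT}.

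\item We show in Theorem~\ref{Stab} that mere optimality at rank $r+1$ implies stable recovery at rank $r$. The probability that \eqref{I2} fails at rank $r$ is at most $120$ times the probability that optimality fails at rank $r+1$. Any noiseless guarantee for this signal model therefore yields a noisy one. The loss of one rank cannot be avoided.
\end{itemize}

We do not give a formula for $r_*$, which is not determined by the number of measurements. We also do not claim that the absolute constants or the polynomial in \eqref{I2} are the best possible.

\section{Preliminaries}\label{sec:prelim}

We write $\langle X,Y\rangle=\Tr(X^TY)$ and denote the Frobenius norm by $\|\cdot\|_F$. The symbol $\|\cdot\|$ stands for the Euclidean norm of a vector and the spectral norm of a matrix. Let $O(s)$ be the orthogonal group, and let $\cV_{n,r}$ be the set of $n\times r$ matrices with orthonormal columns, which we call {\em frames}. Define
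\[
\cE_r\eqdef\{UV^T|\;U\in\cV_{n_1,r},\,V\in\cV_{n_2,r}\}\quad\mbox{for }1\le r\le n_1,\qquad\cE_0\eqdef\{0\}.
\]
The group $O(n_1)\times O(n_2)$ acts transitively on $\cE_r$. The {\em uniform} distribution on $\cE_r$ is the unique invariant probability measure. It is the law of $UV^T$ for independent uniform frames $U$ and $V$.

Let $X_0=U\Sigma V^T$ be a compact singular value decomposition of a matrix of rank $r$. The matrix $E=UV^T\in\cE_r$ is the {\em sign} of $X_0$. It depends continuously on $X_0$ in the manifold $\cM_r$ of matrices of rank $r$. The {\em model tangent space} is
\[
\TT(E)\eqdef\{UB^T+CV^T|\;B\in\R^{n_2\times r},\,C\in\R^{n_1\times r}\}.
\]
The projections of a matrix $W$ onto $\TT(E)^\perp$ and $\TT(E)$ are, respectively,
\[
W_\perp\eqdef(\Id-UU^T)W(\Id-VV^T)\quad\mbox{and}\quad W_\TT\eqdef W-W_\perp .
\]
By \cite{W92}, the subdifferential and the directional derivative of the nuclear norm at $X_0$ are
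\begin{equation}\label{Sub}
\partial\|X_0\|_*=\{E+H|\;H\in\TT(E)^\perp,\ \|H\|\le1\}\quad\mbox{and}\quad d(E;W)\eqdef\langle E,W\rangle+\|W_\perp\|_* .
\end{equation}
In particular, convexity gives
\begin{equation}\label{Cvx}
\|X_0+W\|_*\ge\|X_0\|_*+d(E;W)\quad\mbox{for all }W.
\end{equation}

Throughout the paper $\Phi$ is fixed. When we call a matrix $X_0$ an optimal or a unique solution, we refer to problem \eqref{NNM} with its own data $\Phi X_0$. It is a {\em sharp} solution if $\|X\|_*-\|X_0\|_*\ge\kappa\|X-X_0\|_F$ for some $\kappa>0$ and all feasible $X$. It is a {\em strong} solution if the same holds with $\|X-X_0\|_F^2$ for feasible $X$ near $X_0$. Sharp solutions are strong, and strong solutions are unique. The following facts are well known.

\begin{Lemma}[Dependence on the sign]\label{Basic} Let $X_0$ have sign $E$.
\begin{itemize}
\item[\rm(i)] $X_0$ is an optimal solution if and only if there is a {\em dual certificate} $Y\in\Img\Phi^*\cap\partial\|X_0\|_*$.
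\item[\rm(ii)] $X_0$ is a sharp solution if and only if $d(E;W)>0$ for all $W\in\Ker\Phi\setminus\{0\}$.
\item[\rm(iii)] $X_0$ is an optimal, unique, or sharp solution if and only if $E$ is.
\end{itemize}
\end{Lemma}

\begin{proof} Assertion (i) is the first-order optimality condition. Assertion (ii) follows from \eqref{Cvx}, the definition of the directional derivative, and compactness of the unit sphere of $\Ker\Phi$. It remains to treat uniqueness in (iii). Two matrices with sign $E$ have the form $X_i=US_iV^T$, $i=0,1$, with $S_i$ symmetric positive definite. For small $t>0$ we have $S_1\succeq tS_0$, and hence
\[
\|X_1+tW\|_*\le\|X_1-tX_0\|_*+t\|X_0+W\|_*=\|X_1\|_*+t\big(\|X_0+W\|_*-\|X_0\|_*\big).
\]
Thus if $X_0$ is not a unique solution, neither is $X_1$. The roles of $X_0$ and $X_1$ are symmetric.
\end{proof}

A dual certificate $Y$ satisfies $Y=\Pi Y$ and $\|Y\|_F\le\sqrt{n_1}$. Therefore
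\begin{equation}\label{Eta}
|\langle Y,W\rangle|\le\eta(W)\eqdef\sqrt{n_1}\,\|\Pi W\|_F\quad\mbox{for all }W.
\end{equation}

\begin{Definition}[Isotropic signals] A random matrix of rank $r$ is {\em isotropic} if its sign is uniform on $\cE_r$.
\end{Definition}

This includes the random orthogonal model of \cite{CR09}, with arbitrary positive singular values. It also includes $X_0=G_1G_2^T$ with independent standard Gaussian factors $G_i\in\R^{n_i\times r}$.

Finally, we recall some elementary probability. We say that a random variable $Z\ge0$ is {\em $\kappa$-regular} if $\EE Z^2\le\kappa(\EE Z)^2$. By Minkowski's inequality, a nonnegative linear combination of $\kappa$-regular variables is $\kappa$-regular, whether or not they are independent. The Paley--Zygmund inequality gives
\begin{equation}\label{PZ}
\PP\big(Z\ge\tfrac12\EE Z\big)\ge\frac1{4\kappa}\quad\mbox{for every $\kappa$-regular }Z.
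\end{equation}
If $\xi$ is uniform on the unit sphere of an $N$-dimensional space that contains $z$, then $\langle\xi,z\rangle^2$ is $3$-regular with mean $\|z\|^2/N$.

\section{Phase transition for arbitrary linear operators}\label{sec:PT}

\subsection{General hereditary families}

For a unit vector $b$, let $R_b=\Id-2bb^T$ be the reflection in $b^\perp$. Reflections are relevant to our problem because $UV^T$ and $R_bUV^T$ have $r-1$ pairs of singular vectors in common. We will show that a single random reflection crosses the boundary of any subset of $O(s)$ of measure $\frac12$ with probability of order at least $1/\sqrt s$. The spectral gap of the random reflection walk would only give the order $1/s$, which is too weak to produce a phase transition.

We start with a moment inequality. Let $s\ge2$, let $\Gamma$ be an irreducible unitary representation of $O(s)$, and let $\tau$ be the trace on its space divided by the dimension. For $i<j$, set $K_{ij}=e_je_i^T-e_ie_j^T$ and define the Hermitian operator $J_{ij}$ by
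\[
\Gamma(e^{\theta K_{ij}})=e^{\mathrm i\theta J_{ij}}\quad\mbox{for all }\theta\in\R .
\]
Its eigenvalues are integers because $e^{2\pi K_{ij}}=\Id$.

\begin{Lemma}[Nonzero frequencies of a plane rotation]\label{Mom} Let $m_2=\tau(J_{12}^2)$, and let $\nu$ be the proportion of nonzero eigenvalues of $J_{12}$, counted with multiplicity. Then
\[
\nu\ge\frac{m_2}{1+8m_2}.
\]
\end{Lemma}

\begin{proof} Set $m_4=\tau(J_{12}^4)$. The Cauchy--Schwarz inequality gives $m_2^2\le\nu m_4$, so it suffices to prove that
\begin{equation}\label{Kurt}
m_4\le m_2+8m_2^2 .
\end{equation}
The Casimir operator $\sum_{i<j}J_{ij}^2$ commutes with $\Gamma(O(s))$ and is scalar by Schur's lemma. Its terms are conjugate to each other, so the scalar is $\binom s2m_2$. Multiplying by $J_{12}^2$ and taking traces, we obtain
\begin{equation}\label{Cas}
\sum_{i<j}\tau(J_{12}^2J_{ij}^2)=\binom s2m_2^2 .
\end{equation}
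Each term on the left is nonnegative, as the trace of a product of two positive semidefinite operators. If $s\le3$, this gives $m_4\le3m_2^2$ and hence \eqref{Kurt}.

Suppose that $s\ge4$. Set $m_{22}=\tau(J_{12}^2J_{34}^2)$ and $h=\binom{s-2}2$. The $h$ terms of \eqref{Cas} with $i\ge3$ are all equal to $m_{22}$. Thus
\begin{equation}\label{Cas2}
m_4+h\,m_{22}\le\binom s2m_2^2 .
\end{equation}
We claim next that
\begin{equation}\label{so4}
m_4\le6m_{22}+m_2 .
\end{equation}
To see this, restrict the differential of $\Gamma$ to the subalgebra $\mathfrak{so}(4)\cong\mathfrak{su}(2)\oplus\mathfrak{su}(2)$ acting on the first four coordinates. Since \eqref{so4} is linear in $\tau$, it is enough to verify it on each irreducible component. Such a component is a tensor product of two irreducible representations of $\mathfrak{su}(2)$, with spins $l,l'\in\{0,\frac12,1,\dots\}$. Their weight operators are $A=\frac12(J_{12}+J_{34})$ and $B=\frac12(J_{12}-J_{34})$. Under the normalized trace of the component, $A$ and $B$ are therefore independent and uniform on $\{-l,-l+1,\dots,l\}$ and $\{-l',-l'+1,\dots,l'\}$. Let $x=\EE A^2=\frac13l(l+1)$ and $y=\EE B^2$. The formula for sums of fourth powers gives $5\EE A^4=9x^2-x$ and $5\EE B^4=9y^2-y$. Since $J_{12}=A+B$ and $J_{34}=A-B$, the value of $6m_{22}+m_2-m_4$ on the component is
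\[
6\,\EE(A^2-B^2)^2+\EE(A+B)^2-\EE(A+B)^4=5\EE A^4+5\EE B^4-18xy+x+y=9(x-y)^2 .
\]
This is nonnegative, which proves \eqref{so4}.

Combining \eqref{Cas2} and \eqref{so4}, we get
\[
(6+h)(m_4-m_2)\le6m_4+6h\,m_{22}\le3s(s-1)m_2^2\le8(6+h)m_2^2 .
\]
The last step holds because $8(6+h)-3s(s-1)=(s-8)(s-9)\ge0$ for every integer $s$. This verifies \eqref{Kurt}.
\end{proof}

The next proof joins the identity to a Haar distributed rotation by about $\sqrt s$ short steps, and then compares each step with one reflection. The idea of subdividing a rotation is borrowed from the work of Kindler, Kirshner, and O'Donnell \cite{KKO18} on Gaussian noise sensitivity. Representation theory was used to study the mixing time of random reflections in \cite{P96}.

\begin{Proposition}[Isoperimetric inequality for random reflections]\label{Iso} Let $f:O(s)\to\{0,1\}$ be a Borel function. Let $Q,Q'$ be Haar distributed on $O(s)$ and let $b$ be uniform on the unit sphere of $\R^s$, all independent. Then
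\[
\PP\big(f(Q)\ne f(Q')\big)\le53\sqrt s\;\PP\big(f(Q)\ne f(R_bQ)\big).
\]
\end{Proposition}

\begin{proof} The case $s=1$ is trivial, so let $s\ge2$. For a random element $g$ of $O(s)$ that is independent of $Q$, define
\[
\cD(g)\eqdef\PP\big(f(gQ)\ne f(Q)\big).
\]
If the pair $(g,g')$ is independent of $Q$, then $g'Q$ is Haar distributed conditionally on $(g,g')$. Hence
\begin{equation}\label{Subadd}
\cD(gg')\le\cD(g)+\cD(g'),
\end{equation}
even when $g$ and $g'$ are dependent. We consider two random rotations.

The first is $g_1=Pe^{\theta K_{12}}P^T$, where $P$ is Haar distributed on $O(s)$ and $\theta$ is independent and uniform on $[0,2\pi]$. It is the product of the two reflections with normal vectors $Pe_1$ and $P(\cos\frac\theta2\,e_1+\sin\frac\theta2\,e_2)$. Each of these vectors is uniform on the sphere, so \eqref{Subadd} gives
\begin{equation}\label{g1}
\cD(g_1)\le2\,\cD(R_b).
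\end{equation}

The second is $g_2=e^{K/N}$, where $N=\lceil\sqrt s\,\rceil$ and $K$ is the principal logarithm of a Haar distributed element of $SO(s)$. This logarithm is defined almost surely. It is orthogonally conjugate to $\sum_{j\le s/2}t_jK_{2j-1,2j}$ with $|t_j|\le\pi$.

Let us compare $\cD(g_2)$ with $\cD(g_1)$. Denoting left translation on $L^2(O(s))$ by $L_g$, we have $\cD(g)=\EE\|L_gf-f\|_{L^2}^2$. By the Peter--Weyl theorem, $L^2(O(s))$ is an orthogonal sum of irreducible invariant subspaces. Consider one of them, with representation $\Gamma$. The laws of $g_1$ and $g_2$ are invariant under conjugation by $O(s)$. By Schur's lemma, the operator
\[
\EE\,(\Gamma(g_i)-\Id)^*(\Gamma(g_i)-\Id)
\]
is a scalar $\lambda_i$, which we can compute by applying $\tau$. Since $J_{12}$ has integer eigenvalues,
\[
\lambda_1=\EE\,\tau\big(|e^{\mathrm i\theta J_{12}}-\Id|^2\big)=2\nu .
\]
For $j\ne j'$, conjugation by $\Gamma(R_{e_{2j}})$ shows that $\tau(J_{2j-1,2j}J_{2j'-1,2j'})=0$. Using $|e^{\mathrm ix}-1|^2\le\min\{4,x^2\}$, we obtain
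\[
\lambda_2\le\min\Big\{4,\;\frac{m_2}{N^2}\,\EE\sum_jt_j^2\Big\}\le\min\{4,5m_2\}\le\frac{37m_2}{1+8m_2}\le37\nu=\frac{37}2\lambda_1 ,
\]
where the last inequality is Lemma~\ref{Mom}. Summing over the irreducible subspaces and using \eqref{g1} gives $\cD(g_2)\le37\,\cD(R_b)$.

Finally, let $\epsilon\in\{0,1\}$ be a fair coin, with $\epsilon,b,K,Q$ independent. Then $R_b^\epsilon g_2^N$ is Haar distributed on $O(s)$. It follows from \eqref{Subadd} that
\[
\PP\big(f(Q)\ne f(Q')\big)=\cD(R_b^\epsilon g_2^N)\le\big(\tfrac12+37\lceil\sqrt s\,\rceil\big)\cD(R_b)\le53\sqrt s\;\cD(R_b).\qedhere
\]
\end{proof}

\begin{Definition}[Hereditary families] A Borel set $\cF\subset\cE_0\cup\dots\cup\cE_{n_1}$ with $0\in\cF$ is {\em hereditary} if
\[
UV^T\in\cF\quad\Longrightarrow\quad U(\Id_r-aa^T)V^T\in\cF
\]
for all $1\le r\le n_1$, $U\in\cV_{n_1,r}$, $V\in\cV_{n_2,r}$, and all unit vectors $a\in\R^r$. We denote by $p_r$ the uniform measure of $\cF\cap\cE_r$. The {\em critical rank} of $\cF$ is $r_*\eqdef\max\{r|\;p_r\ge\frac12\}$.
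\end{Definition}

Applying Proposition~\ref{Iso} to $O(n_1)$ and $O(n_2)$ would give a window of width $\sqrt{n_2}$. To remove the ambient dimensions, we apply it inside random subspaces of dimension at most $2r$.

\begin{Theorem}[Sharp threshold for hereditary families]\label{Her} Every hereditary family satisfies
\begin{equation}\label{Diff}
p_{r-1}-p_r\ge\frac{p_r(1-p_r)}{300\sqrt r}\quad\mbox{for }1\le r\le n_1 .
\end{equation}
Consequently,
\begin{equation}\label{Tail}
1-p_r\le\frac12\exp\Big(-\frac{r_*-r}{600\sqrt{r_*}}\Big)\ \mbox{ if }1\le r\le r_*,\qquad p_r\le\exp\Big(-\frac{r-r_*}{601\sqrt r}\Big)\ \mbox{ if }r_*<r\le n_1 .
\end{equation}
\end{Theorem}

\begin{proof} Fix $r$ and write $p=p_r$. Let $f(U,V)$ be the indicator of the event $UV^T\in\cF$. Take independent standard Gaussian vectors $x_1,\dots,x_{2r}\in\R^{n_1}$ and $y_1,\dots,y_{2r}\in\R^{n_2}$. Let $U$ and $V$ be obtained from $x_1,\dots,x_r$ and $y_1,\dots,y_r$ by the Gram--Schmidt process, and set
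\[
S_1={\rm span}\,\{x_1,\dots,x_{2r}\},\qquad S_2={\rm span}\,\{y_1,\dots,y_{2r}\},\qquad S=(S_1,S_2).
\]
By rotation invariance, $U$ and $V$ are, conditionally on $S$, independent uniform frames in $S_1$ and $S_2$. Let $(U',V')$ be a conditionally independent copy of $(U,V)$ given $S$.

\smallskip
{\em Step 1: the subspaces retain half of the variance.} This is a simple case of the maximal correlation argument in \cite{DKS01}. Let $\psi=\EE[f(U,V)|S]-p$. Let $\psi_1$ and $\psi_2$ be the conditional expectations of $\psi$ given the first $r$ pairs $(x_i,y_i)$ and the last $r$ pairs, respectively. They are the projections of $\psi$ onto two mutually orthogonal subspaces of $L^2$, namely the centered functions of each half. They have equal norms, because $S$ does not change when the halves are exchanged. Hence $\EE\psi_1^2\le\frac12\EE\psi^2$. Since $f(U,V)$ is a function of the first half,
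\[
\EE\psi^2=\EE\big[(f(U,V)-p)\psi\big]=\EE\big[(f(U,V)-p)\psi_1\big]\le\sqrt{p(1-p)}\,\sqrt{\tfrac12\EE\psi^2}.
\]
Thus $\EE\psi^2\le\frac12p(1-p)$, and
\begin{equation}\label{Step1}
\PP\big(f(U,V)\ne f(U',V')\big)=2\,\EE\Var\big(f(U,V)|S\big)=2\big(p(1-p)-\EE\psi^2\big)\ge p(1-p).
\end{equation}

\smallskip
{\em Step 2: a reflection costs one rank.} Given $(S,U,V)$, let $b$ be uniform on the unit sphere of $S_1$. The vector $a=U^Tb/\|U^Tb\|$ is uniform on the unit sphere of $\R^r$ and independent of $(U,V)$. Hence the law of $E_-=U(\Id_r-aa^T)V^T$ is invariant under $O(n_1)\times O(n_2)$, which means that $E_-$ is uniform on $\cE_{r-1}$. As $b^TU(\Id_r-aa^T)=0$, we also have
\[
E_-=(R_bU)(\Id_r-aa^T)V^T .
\]
By heredity, each of the events $f(U,V)=1$ and $f(R_bU,V)=1$ implies $E_-\in\cF$. Therefore
\[
\PP\big(f(U,V)=0,\ f(R_bU,V)=1\big)\le\PP\big(UV^T\notin\cF,\ E_-\in\cF\big)=p_{r-1}-p_r .
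\]
Conditionally on $(S,V,b)$, the pair $(U,R_bU)$ is exchangeable. It follows that
\begin{equation}\label{Step2}
\PP\big(f(U,V)\ne f(R_bU,V)\big)\le2(p_{r-1}-p_r).
\end{equation}

\smallskip
{\em Step 3: proof of \eqref{Diff}.} Condition on $(S,V)$, identify $S_1$ with $\R^s$ for $s=\min\{2r,n_1\}$, and fix a frame $U_0$ in $S_1$. We apply Proposition~\ref{Iso} to $Q\mapsto f(QU_0,V)$, average over $(S,V)$, and use \eqref{Step2}. This gives
\[
\PP\big(f(U,V)\ne f(U',V)\big)\le106\sqrt{2r}\,(p_{r-1}-p_r).
\]
The same argument in $S_2$ gives the same bound for $\PP\big(f(U',V)\ne f(U',V')\big)$. Adding the two bounds and using \eqref{Step1}, we arrive at \eqref{Diff}, since $212\sqrt2<300$.

\smallskip
{\em Step 4: proof of \eqref{Tail}.} By \eqref{Diff}, the sequence $(p_j)$ is nonincreasing. For $1\le j\le r_*$ we have $p_j\ge\frac12$, and hence
\[
1-p_{j-1}\le(1-p_j)\Big(1-\frac1{600\sqrt{r_*}}\Big).
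\]
Iterating from $1-p_{r_*}\le\frac12$ proves the first bound. Now let $r>r_*$ and $z=1/(600\sqrt r)$. For $r_*<j\le r$ we have $p_j<\frac12$, and hence $p_{j-1}\ge(1+z)p_j$. Thus $p_r\le(1+z)^{-(r-r_*)}$. The second bound follows from $\log(1+z)\ge z/(1+z)\ge1/(601\sqrt r)$.
\end{proof}

\begin{Remark}[Other hereditary properties] Theorem~\ref{Her} applies to every Borel property of linear subspaces that passes to smaller subspaces, by looking only at the column space of $E$. One example is the property of meeting a given closed cone only at the origin. For convex cones a sharp threshold, together with its location, is given in \cite{ALMT14}; here convexity is not needed. Another example is the property that a positive semidefinite matrix with the given range is the only positive semidefinite matrix with its measurements. It passes to smaller subspaces because, for $X_0,X_1\succeq0$ with $\Img X_1\subset\Img X_0$, the relation $X_1+W\succeq0$ implies $X_0+tW\succeq0$ for small $t>0$. A threshold theorem for subspaces over finite fields is proved in \cite{R20}.\hfill$\triangle$
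\end{Remark}

\subsection{Nuclear norm case}

From now on, $p_r$ and $r_*$ refer to the family
\[
\cF_\Phi\eqdef\{E\in\cE_0\cup\dots\cup\cE_{n_1}|\;\Img\Phi^*\cap\partial\|E\|_*\ne\emptyset\}.
\]
By Lemma~\ref{Basic}, $p_r$ is the probability that an isotropic matrix of rank $r$ is an optimal solution of problem \eqref{NNM}. We call $r_*$ the {\em critical rank} of $\Phi$.

\begin{Theorem}[Phase transition for nuclear norm minimization]\label{Main} For every linear operator $\Phi:\R^{n_1\times n_2}\to\R^m$, the probabilities $p_r$ satisfy \eqref{Diff} and \eqref{Tail}.
\end{Theorem}

\begin{proof} The set $\cF_\Phi$ contains $0$. It is closed, since the subdifferential of a norm is bounded and has a closed graph. Let $E=UV^T$, let $a\in\R^r$ be a unit vector, and set $E_-=U(\Id_r-aa^T)V^T$. Any $E+H\in\partial\|E\|_*$ can be written as
\[
E+H=E_-+\big[(Ua)(Va)^T+H\big].
\]
The matrix in brackets lies in $\TT(E_-)^\perp$ and has spectral norm $1$. By \eqref{Sub} we get $\partial\|E\|_*\subset\partial\|E_-\|_*$. Thus $\cF_\Phi$ is hereditary, and Theorem~\ref{Her} applies.
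\end{proof}

This proves \eqref{I1}. The same proof works when $\Img\Phi^*$ is replaced by any closed set of matrices. For instance, the choice $\lambda\,\partial\|S_0\|_1$ gives a sharp threshold in the rank for the optimality of $(X_0,S_0)$ in the robust principal component problem $\min\{\|X\|_*+\lambda\|S\|_1|\;X+S=X_0+S_0\}$, for every fixed corruption $S_0$.

The following example shows that the width $\sqrt{r_*}$ cannot be reduced.

\begin{Example}[Optimality of the width]\label{Width} Let $n_1=n_2=n$ and let $\ell<n$ be even. Suppose that $\Phi$ observes all entries except $X_{1j}$ for $j>\ell$. By \eqref{Sub}, the first rows of the matrices in $\partial\|X_0\|_*$ are the vectors $y=VU^Te_1+w$ with $V^Tw=0$ and $\|w\|^2\le1-\|U^Te_1\|^2$. These are exactly the vectors with $V^Ty=U^Te_1$ and $\|y\|\le1$. The matrix $X_0$ is optimal if and only if one of them is supported on the first $\ell$ coordinates. Let $V_\ell$ consist of the first $\ell$ rows of $V$. For $r\le\ell$ we obtain
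\[
p_r=\PP\big(e_1^TU(V_\ell^TV_\ell)^{-1}U^Te_1\le1\big).
\]
As $n\to\infty$, the pair $(\sqrt n\,U^Te_1,\sqrt n\,V_\ell)$ converges in law to a pair $(x,G)$ with independent standard Gaussian entries. By the classical distribution of Hotelling's statistic, $x^T(G^TG)^{-1}x$ is a ratio $\chi^2_r/\chi^2_{\ell-r+1}$ of independent chi-squared variables. Hence
\[
\lim_{n\to\infty}p_r=\PP\big(\chi^2_r\le\chi^2_{\ell-r+1}\big).
\]
In particular $r_*=\ell/2$ for large $n$. If $r=\lfloor r_*+t\sqrt{r_*}\rfloor$ with $t\in\R$ fixed and $\ell\to\infty$, the central limit theorem shows that the right-hand side tends to the probability that a standard Gaussian variable exceeds $t$. The transition therefore occupies a window of order exactly $\sqrt{r_*}$. Note also that this operator observes almost all entries, although its critical rank may be very small.\hfill$\triangle$
\end{Example}

\begin{Remark}[Comparison with sparse recovery]\label{L1} Theorem~\ref{Main} has no analogue for the $\ell_1$ norm. If $\Phi$ observes all coordinates in $\R^n$ except the first, then a vector with a uniformly random support of size $k$ is optimal with probability $1-k/n$. For general monotone families of sets, one only has a window comparable to the threshold itself \cite{BT87}, and narrower windows require an additional hypothesis such as symmetry \cite{FK96}. Theorem~\ref{Her} assumes no symmetry of $\cF$.\hfill$\triangle$
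\end{Remark}

\section{Solution uniqueness, sharp minima, and stable recovery}\label{sec:Stab}

Theorem~\ref{Main} concerns optimality, which is the weakest of the properties in Section~\ref{sec:prelim}. In this section we show that the stronger properties have the same transition.

\subsection{Sharp minima at a fixed rank}

The radial cone and the descent cone of the nuclear norm need not be closed \cite{FNP24}. The proof below shows that every direction with $d(E;W)\le0$ is nevertheless a descent direction at matrices of the same rank arbitrarily close to $X_0$.

\begin{Theorem}[Sharp minima via solution uniqueness]\label{Int} Let $\Phi$ be any linear operator and let $X_0\in\cM_r$. The following are equivalent:
\begin{itemize}
\item[\rm(i)] $X_0$ is a sharp solution.
\item[\rm(ii)] Every matrix in some neighborhood of $X_0$ in $\cM_r$ is a unique solution.
\end{itemize}
\end{Theorem}

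\begin{proof} The function $d(E;W)$ is continuous on $\cE_r\times\R^{n_1\times n_2}$, and the sign is continuous on $\cM_r$. By Lemma~\ref{Basic}(ii) and compactness of the unit sphere of $\Ker\Phi$, the sharp solutions form an open subset of $\cM_r$. This proves [(i)$\Longrightarrow$(ii)].

Conversely, suppose that (i) fails. Then there is a nonzero $W\in\Ker\Phi$ with $d(E;W)\le0$. In orthonormal bases given by a full singular value decomposition of $X_0$, write
\[
X_0=\begin{pmatrix}\Sigma&0\\0&0\end{pmatrix},\qquad W=\begin{pmatrix}A&B\\C&D\end{pmatrix},\qquad d(E;W)=\Tr A+\|D\|_* .
\]
For small $t>0$, define
\[
X_t\eqdef\begin{pmatrix}\Sigma-tA&-tB\\-tC&N_t\end{pmatrix}\quad\mbox{with}\quad N_t\eqdef t^2C(\Sigma-tA)^{-1}B .
\]
The block $\Sigma-tA$ is invertible and its Schur complement vanishes, so $X_t\in\cM_r$. Moreover, $X_t\to X_0$ as $t\downarrow0$. The matrix $X_t+tW$ is block diagonal, which gives
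\[
\|X_t+tW\|_*=\Tr\Sigma+\|N_t+tD\|_*\le\Tr\Sigma+\|N_t\|_*+t\|D\|_* .
\]
On the other hand, \eqref{Cvx} applied to $X_t-X_0$ yields
\[
\|X_t\|_*\ge\Tr\Sigma-t\Tr A+\|N_t\|_* .
\]
Subtracting, we obtain $\|X_t+tW\|_*-\|X_t\|_*\le t\,d(E;W)\le0$. Hence $X_t$ is not a unique solution, and (ii) fails.
\end{proof}

\begin{Corollary}[Unique solutions are almost surely sharp]\label{AS} For every linear operator $\Phi$ and every rank $r$, the probability that an isotropic matrix of rank $r$ is a unique solution but not a sharp one is zero.
\end{Corollary}

\begin{proof} By Lemma~\ref{Basic}(iii), it suffices to show that the set $\mathcal N$ of unique and non-sharp solutions in $\cE_r$ is null. It is semialgebraic by the Tarski--Seidenberg theorem. Suppose that it contains a nonempty open subset of $\cE_r$. The matrices with signs in this subset form an open subset of $\cM_r$ consisting of unique solutions. By Theorem~\ref{Int} they are sharp, which is a contradiction. Hence $\mathcal N$ has empty interior. Being semialgebraic, it has smaller dimension than $\cE_r$ and is therefore null.
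\end{proof}

\begin{Remark}[Comparisons with \cite{GT14,FNP23,FNP24}]\label{GT} Gortler and Thurston \cite{GT14} proved that a generic universally rigid framework has a positive semidefinite stress matrix of maximal rank, and they derived a corresponding statement on strict complementarity in semidefinite programming. Their argument rests on exposed faces of convex sets. Corollary~\ref{AS} is a counterpart of their result for the nuclear norm, while Theorem~\ref{Int} needs no genericity and identifies the exceptional matrices.

By \cite[Theorem~4.6]{FNT21}, $X_0$ is a sharp solution if and only if $\Ker\Phi\cap\TT(E)=\{0\}$ and there is a dual certificate $Y$ with $\|Y_\perp\|<1$. This condition of Cand\`es and Recht is thus almost surely equivalent to uniqueness. In particular, the nonconvex test in \cite[Section~5]{FNP24} is almost never needed. Moreover, recovery from fewer than $\dim\TT(E)=r(n_1+n_2-r)$ measurements, as in \cite[Corollary~4.15]{FNP24}, occurs only on a null set.

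The experiments of \cite{FNP23} with Gaussian operators classify many solutions as strong but not sharp. By rotation invariance and Corollary~\ref{AS}, this class has probability zero. Those proportions therefore reflect the tolerance of the numerical test.\hfill$\triangle$
\end{Remark}

\subsection{Stable recovery with polynomial constants}

Corollary~\ref{AS} says nothing about the modulus of sharpness. To bound it, we show that any direction witnessing poor stability at rank $r$ destroys optimality, with constant probability, once new random singular vectors are added.

Fix integers $r,k\ge1$ with $r+k\le n_1$. Let $\bar U=(U\;\,U_1)\in\cV_{n_1,r+k}$ and $\bar V=(V\;\,V_1)\in\cV_{n_2,r+k}$ be independent uniform frames, where $U$ and $V$ have $r$ columns. Given $(U,V)$, the frames $U_1$ and $V_1$ are independent and uniform in $(\Img U)^\perp$ and $(\Img V)^\perp$. The matrix $E=UV^T$ is uniform on $\cE_r$, and the notation $W_\perp$, $W_\TT$ always refers to $E$. We treat these two components separately.

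\begin{Lemma}[The normal component]\label{Nor} With probability at least $1-12(1-p_{r+k})$,
\begin{equation}\label{NorIn}
\|W_\perp\|_*\le\frac{4n_1}k\big(d(E;W)+\eta(W)\big)\quad\mbox{for all }W\in\R^{n_1\times n_2}.
\end{equation}
\end{Lemma}

\begin{proof} The set of pairs $(U,V)$ for which \eqref{NorIn} fails is open. Condition on such a pair, and fix a matrix $W$ that violates the inequality. Let $W_\perp=\sum_i\sigma_ia_ib_i^T$ be a compact singular value decomposition, and set $\alpha_i=U_1^Ta_i$ and $\beta_i=V_1^Tb_i$. For $E'=E+U_1V_1^T$, formula \eqref{Sub} gives
\begin{align*}
d(E';W)&=\langle E,W\rangle+\sum_i\sigma_i\langle\alpha_i,\beta_i\rangle+\big\|(\Id-U_1U_1^T)W_\perp(\Id-V_1V_1^T)\big\|_*\\
&\le\langle E,W\rangle+\sum_i\sigma_i\Big(\langle\alpha_i,\beta_i\rangle+\sqrt{(1-\|\alpha_i\|^2)(1-\|\beta_i\|^2)}\Big)\\
&\le d(E;W)-\frac12Z\qquad\mbox{with}\quad Z\eqdef\sum_i\sigma_i\|\alpha_i-\beta_i\|^2 .
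\end{align*}
The last step is the inequality between the geometric and arithmetic means.

Each coordinate of $\alpha_i-\beta_i$ is a difference $x-y$ of independent symmetric variables whose squares are $3$-regular, with $\EE x^2=1/(n_1-r)$. Hence
\[
\EE(x-y)^4=\EE x^4+6\,\EE x^2\,\EE y^2+\EE y^4\le3\big(\EE(x-y)^2\big)^2 .
\]
It follows that $Z$ is $3$-regular and that $\EE Z\ge k\|W_\perp\|_*/n_1$. By \eqref{PZ}, with conditional probability at least $\frac1{12}$ we have
\[
d(E';W)\le d(E;W)-\frac k{4n_1}\|W_\perp\|_*<-\eta(W).
\]
In this case $E'$ is not optimal, since a dual certificate $Y$ of $E'$ would give $d(E';W)\ge\langle Y,W\rangle\ge-\eta(W)$ by \eqref{Eta}. Unconditionally, $E'$ is uniform on $\cE_{r+k}$. We conclude that $1-p_{r+k}\ge\frac1{12}\PP(\mbox{\eqref{NorIn} fails})$.
\end{proof}

\begin{Lemma}[The tangent component]\label{Tan} Let $\Lambda=\sqrt{2(r+k)n_2/k}$. With probability at least $1-108(1-p_{r+k})$,
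\begin{equation}\label{TanIn}
\|W_\TT\|_F\le\Lambda\big(\|W_\perp\|_*+\eta(W)\big)\quad\mbox{for all }W\in\R^{n_1\times n_2}.
\end{equation}
\end{Lemma}

\begin{proof} As before, condition on a pair $(U,V)$ for which \eqref{TanIn} fails, and fix a violating matrix $W$. Set $q=r+k$ and let $Q$ be an independent Haar distributed element of $O(q)$. Define $E''=\bar UQ\bar V^T$ and
\[
\xi\eqdef\langle E'',W_\TT\rangle=\langle Q,M\rangle\quad\mbox{with}\quad M\eqdef\bar U^TW_\TT\bar V=\begin{pmatrix}U^TWV&U^TWV_1\\U_1^TWV&0\end{pmatrix}.
\]
The square of each entry of $M$ is $3$-regular, and so $\|M\|_F^2$ is $3$-regular. Moreover,
\[
\EE\|M\|_F^2=\|U^TWV\|_F^2+\frac{k\|U^TW(\Id-VV^T)\|_F^2}{n_2-r}+\frac{k\|(\Id-UU^T)WV\|_F^2}{n_1-r}\ge\frac k{n_2}\|W_\TT\|_F^2 .
\]
Given $M$, with singular values $s_i$, the variable $\xi$ has the law of $\sum_is_iQ_{ii}$. The law of $Q$ does not change when its rows are multiplied by independent random signs. Averaging first over these signs, and recalling that each $Q_{ii}^2$ is $3$-regular with mean $1/q$, we get
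\[
\EE[\xi^2|M]=\frac{\|M\|_F^2}q\quad\mbox{and}\quad\EE[\xi^4|M]\le3\,\EE\Big[\Big(\sum_is_i^2Q_{ii}^2\Big)^2\Big|M\Big]\le\frac{9\|M\|_F^4}{q^2}.
\]
Hence $\xi^2$ is $27$-regular and $\EE\xi^2\ge2\|W_\TT\|_F^2/\Lambda^2$. By \eqref{PZ}, with conditional probability at least $\frac1{108}$ we have
\begin{equation}\label{Big}
|\xi|\ge\|W_\TT\|_F/\Lambda>\|W_\perp\|_*+\eta(W).
\end{equation}
The column and row spaces of $E''$ contain those of $E$, so $W_\TT\in\TT(E'')$. If $Y$ is a dual certificate of $E''$, then \eqref{Sub} and \eqref{Eta} give
\[
|\xi|=|\langle Y,W_\TT\rangle|\le|\langle Y,W_\perp\rangle|+|\langle Y,W\rangle|\le\|W_\perp\|_*+\eta(W).
\]
Thus $E''$ is not optimal when \eqref{Big} holds. Unconditionally, $E''$ is uniform on $\cE_{r+k}$. We conclude that $1-p_{r+k}\ge\frac1{108}\PP(\mbox{\eqref{TanIn} fails})$.
\end{proof}

\begin{Theorem}[Optimality implies stability at a lower rank]\label{Stab} Let $\Phi$ be any linear operator, let $r,k\ge1$ satisfy $r+k\le n_1$, and let $X_0$ be an isotropic matrix of rank $r$. Define
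\[
L\eqdef\frac{12\,n_1\sqrt{(r+k)n_2}}{k^{3/2}} .
\]
With probability at least $1-120(1-p_{r+k})$, both of the following assertions hold:
\begin{itemize}
\item[\rm(i)] For all $X\in\R^{n_1\times n_2}$,
\begin{equation}\label{EB}
\|X-X_0\|_F\le L\Big(\|X\|_*-\|X_0\|_*+2\sqrt{n_1}\,\|\Pi(X-X_0)\|_F\Big).
\end{equation}
In particular, $X_0$ is the unique solution of problem \eqref{NNM}, and it is sharp with modulus $1/L$.
\item[\rm(ii)] $X_0$ has a dual certificate $Y$ with $\|Y_\perp\|\le1-k/(4n_1)$.
\end{itemize}
\end{Theorem}

\begin{proof} By Lemmas~\ref{Nor} and~\ref{Tan}, the sign $E$ of $X_0$ satisfies both \eqref{NorIn} and \eqref{TanIn} with the stated probability. Since $\Lambda\ge1$ and $4n_1/k\ge1$, we then have for every $W$
\[
\|W\|_F\le\|W_\TT\|_F+\|W_\perp\|_*\le2\Lambda\big(\|W_\perp\|_*+\eta(W)\big)\le\frac{8\Lambda n_1}k\big(d(E;W)+2\eta(W)\big).
\]
Note that $8\Lambda n_1/k\le L$. Taking $W=X-X_0$ and using \eqref{Cvx} proves (i).

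To prove (ii), consider the compact convex set
\[
\mathcal K=\{E+H|\;H\in\TT(E)^\perp,\ \|H\|\le1-k/(4n_1)\}.
\]
Its support function at $W$ is $d(E;W)-\frac k{4n_1}\|W_\perp\|_*$. By \eqref{NorIn}, this is nonnegative on $\Ker\Phi=(\Img\Phi^*)^\perp$. Hence $\mathcal K$ cannot be strictly separated from $\Img\Phi^*$, and the two sets intersect.
\end{proof}

Suppose now that we observe $y\in\R^m$ with $\|y-\Phi X_0\|\le\delta$ for some $\delta>0$. Let $\sigma$ be the smallest nonzero singular value of $\Phi$, so that $\sigma=1$ for matrix completion. The Morozov and Tikhonov problems are
\begin{equation}\label{Noisy}
\min\big\{\|X\|_*\,\big|\;\|\Phi X-y\|\le\delta\big\}\qquad\mbox{and}\qquad\min\Big\{\frac12\|\Phi X-y\|^2+\mu\|X\|_*\Big\}\quad\mbox{with }\mu=\frac{\sigma\delta}{2\sqrt{n_1}} .
\end{equation}
The next result completes the proof of our main theorem. The case $k=1$ gives \eqref{I2}.

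\begin{Corollary}[Stable recovery below the critical rank]\label{Below} Let $\Phi$ be any linear operator, let $r,k\ge1$ satisfy $r+k\le r_*$, and let $X_0$ be an isotropic matrix of rank $r$. With probability at least
\[
1-60\exp\Big(-\frac{r_*-r-k}{600\sqrt{r_*}}\Big),
\]
assertions {\rm(i)} and {\rm(ii)} of Theorem~\ref{Stab} hold. On this event, for all $\delta>0$ and all $y$ with $\|y-\Phi X_0\|\le\delta$, every optimal solution $\bar X$ of either problem in \eqref{Noisy} satisfies
\begin{equation}\label{Rate}
\|\bar X-X_0\|_F\le\frac{4L\sqrt{n_1}}\sigma\,\delta .
\end{equation}
\end{Corollary}

\begin{proof} The probability bound follows from Theorems~\ref{Main} and~\ref{Stab}. Set $\gamma=2\sqrt{n_1}/\sigma=\delta/\mu$ and $\rho=\|\Phi\bar X-y\|$. Since $\sigma\|\Pi W\|_F\le\|\Phi W\|$ for all $W$, inequality \eqref{EB} gives
\[
\|\bar X-X_0\|_F\le L\big(\|\bar X\|_*-\|X_0\|_*+\gamma(\rho+\delta)\big).
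\]
For the first problem in \eqref{Noisy} we have $\|\bar X\|_*\le\|X_0\|_*$ and $\rho\le\delta$, which proves \eqref{Rate}. For the second we have $\|\bar X\|_*-\|X_0\|_*\le(\delta^2-\rho^2)/(2\mu)$, and
\[
\frac{\delta^2-\rho^2}{2\mu}+\gamma(\rho+\delta)=\gamma\Big(2\delta-\frac{(\rho-\delta)^2}{2\delta}\Big)\le2\gamma\delta .
\]
This proves \eqref{Rate} again.
\end{proof}

The noise in \eqref{Rate} may be chosen adversarially, and the constant does not depend on the singular values of $X_0$. Dimension-dependent amplification of such noise is known to occur even for matrix completion with uniform sampling \cite{KS21}. Our last example shows that $p_{r+k}$ cannot be replaced by $p_r$ in Theorem~\ref{Stab}, whatever the constant $L$.

\begin{Example}[The loss of one rank is necessary] Let $n_1=n_2\ge2$ and $\Phi X=X+X^T$. Then $\Img\Phi^*$ is the space of symmetric matrices. Let $X_0=uv^T$ with unit vectors $u\ne\pm v$. The reflection $Y$ in $(u-v)^\perp$ is symmetric, has norm $1$, and exchanges $u$ and $v$. It is therefore a dual certificate, and so $p_1=1$. However, $X_0^T$ is a second optimal solution. Thus an isotropic matrix of rank one is almost surely optimal and almost surely not unique, and \eqref{EB} fails for every $L$.\hfill$\triangle$
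\end{Example}

\begin{thebibliography}{99}

\bibitem{ASH19} E. Abbasi, F. Salehi, and B. Hassibi: Universality in learning from linear measurements, arXiv:1906.08396 (2019).

\bibitem{ALMT14} D. Amelunxen, M. Lotz, M. B. McCoy, and J. A. Tropp: Living on the edge: phase transitions in convex programs with random data, \textit{Inf. Inference}, {\bf 3} (2014), 224--294.

\bibitem{BT87} B. Bollob\'as and A. Thomason: Threshold functions, \textit{Combinatorica}, {\bf 7} (1987), 35--38.

\bibitem{CP10} E. J. Cand\`es and Y. Plan: Matrix completion with noise, \textit{Proc. IEEE}, {\bf 98} (2010), 925--936.

\bibitem{CR09} E. J. Cand\`es and B. Recht: Exact matrix completion via convex optimization, \textit{Found. Comput. Math.}, {\bf 9} (2009), 717--772.

\bibitem{CR13} E. J. Cand\`es and B. Recht: Simple bounds for recovering low-complexity models, \textit{Math. Program.}, {\bf 141} (2013), 577--589.

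\bibitem{CRPW12} V. Chandrasekaran, B. Recht, P. A. Parrilo, and A. S. Willsky: The convex geometry of linear inverse problems, \textit{Found. Comput. Math.}, {\bf 12} (2012), 805--849.

\bibitem{DKS01} A. Dembo, A. Kagan, and L. A. Shepp: Remarks on the maximum correlation coefficient, \textit{Bernoulli}, {\bf 7} (2001), 343--350.

\bibitem{DGM13} D. L. Donoho, M. Gavish, and A. Montanari: The phase transition of matrix recovery from Gaussian measurements matches the minimax MSE of matrix denoising, \textit{Proc. Natl. Acad. Sci. USA}, {\bf 110} (2013), 8405--8410.

\bibitem{FNP23} J. Fadili, T. T. A. Nghia, and D. N. Phan: Geometric characterizations for strong minima with applications to nuclear norm minimization problems, arXiv:2308.09224 (2023).

\bibitem{FNP24} J. Fadili, T. T. A. Nghia, and D. N. Phan: Solution uniqueness of convex optimization problems via the radial cone, arXiv:2401.10346 (2024).

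\bibitem{FNT21} J. Fadili, T. T. A. Nghia, and T. T. T. Tran: Sharp, strong and unique minimizers for low complexity robust recovery, \textit{Inf. Inference}, {\bf 12} (2023), 1461--1513.

\bibitem{FK96} E. Friedgut and G. Kalai: Every monotone graph property has a sharp threshold, \textit{Proc. Amer. Math. Soc.}, {\bf 124} (1996), 2993--3002.

\bibitem{GT14} S. J. Gortler and D. P. Thurston: Characterizing the universal rigidity of generic frameworks, \textit{Discrete Comput. Geom.}, {\bf 51} (2014), 1017--1036.

\bibitem{GHS11} M. Grasmair, M. Haltmeier, and O. Scherzer: Necessary and sufficient conditions for linear convergence of $\ell_1$-regularization, \textit{Comm. Pure Appl. Math.}, {\bf 64} (2011), 161--182.

\bibitem{H26} E. Hariri: Optimal matrix completion, arXiv:2611.40571 (2026).

\bibitem{HP23} T. Hoheisel and E. Paquette: Uniqueness in nuclear norm minimization: flatness of the nuclear norm sphere and simultaneous polarization, \textit{J. Optim. Theory Appl.}, {\bf 197} (2023), 252--276.

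\bibitem{KKO18} G. Kindler, N. Kirshner, and R. O'Donnell: Gaussian noise sensitivity and Fourier tails, \textit{Israel J. Math.}, {\bf 225} (2018), 71--109.

\bibitem{KS21} F. Krahmer and D. St\"oger: On the convex geometry of blind deconvolution and matrix completion, \textit{Comm. Pure Appl. Math.}, {\bf 74} (2021), 790--832.

\bibitem{LPB21} Y. Liu, S. Pan, and S. Bi: Isolated calmness of solution mappings and exact recovery conditions for nuclear norm optimization problems, \textit{Optimization}, {\bf 70} (2021), 481--510.

\bibitem{OT18} S. Oymak and J. A. Tropp: Universality laws for randomized dimension reduction, with applications, \textit{Inf. Inference}, {\bf 7} (2018), 337--446.

\bibitem{P96} U. Porod: The cut-off phenomenon for random reflections, \textit{Ann. Probab.}, {\bf 24} (1996), 74--96.

\bibitem{R20} B. Rossman: Thresholds in the lattice of subspaces of $\mathbb F_q^n$, in \textit{LATIN 2020: Theoretical Informatics}, Springer, 2020.

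\bibitem{W92} G. A. Watson: Characterization of the subdifferential of some matrix norms, \textit{Linear Algebra Appl.}, {\bf 170} (1992), 33--45.

\bibitem{Y26} H. Yan, Y. Cao, Y. Tong, Q. Zhang, C. Lu, X. Hu, and B. Zhou: Achieving order-optimal matrix completion via nuclear norm minimization, arXiv:2612.05894 (2026).

\end{thebibliography}
\end{document}
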